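\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Delay Theorems for Subspace Identification\\
and Dynamic Mode Decomposition of Noisy Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

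\begin{document}
\maketitle

\begin{abstract}
This paper determines how many delays the regression behind subspace identification (SID) and dynamic mode decomposition (DMD) needs when the data are noisy. We consider linear time-invariant systems of order $n$ driven by white noise, with nonsingular output-noise covariance. We prove that, for every $s\geq n$, a map of rank at most $n$ predicts the next output from the last $s$ outputs with error covariance at most $\binom{s+n}{n}/\binom{s}{n}$ times that of the steady-state Kalman filter. The system may be unstable, and the filter may have poles on the unit circle. The constant is best possible for every $n$ and $s$, even if the system is stable and Gaussian and nonlinear predictors are allowed. The worst-case number of delays needed for relative excess error $\varepsilon$ is therefore $n^2/\log(1+\varepsilon)$, up to an additive $n$. We also obtain multistep bounds and, with a larger constant, a bound on the fitting error for arbitrary data. The key step is a sharp polynomial inequality, which also gives the best constant in the $L^2$--$L^\infty$ inequality for sums of $n$ exponentials with real frequencies.
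\end{abstract}

\noindent\textit{Key words:} System identification, subspace methods, dynamic mode decomposition, delay embedding, Kalman filtering

\section{Introduction}

This paper studies how well a finite window of delayed outputs can replace the hidden state of a noisy linear system. Both subspace identification (SID) and dynamic mode decomposition (DMD) rest on this replacement.

SID extracts a state sequence from a regression of future outputs on $s$ past outputs \cite{vodm}. DMD fits a linear map between consecutive snapshots \cite{schmid}, and it stacks $s$ outputs into each snapshot when the state is not measured \cite{arbabi}. Shin, Lu, and Zavala \cite{slz} unified the two methods. Their first theorem states that data fit a state-space model of order $n$ and observability index at most $s$ without error if and only if they fit a delay model of rank at most $n$ without error. In particular, $s=n$ delays always suffice for perfect data. Their second theorem identifies SID with a rank-constrained regression, which is solved by singular value decomposition (SVD) \cite{heas}. With noise, the first theorem no longer applies. The optimal predictor is then the Kalman filter, which in general uses the entire past, and the loss caused by a finite window has to be bounded.

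The usual bound truncates the impulse response of the Kalman filter. If the poles of the filter have modulus at most $\rho<1$, accuracy $\varepsilon$ is reached with about $\log(1/\varepsilon)/(1-\rho)$ delays, up to system-dependent constants. This argument underlies asymptotic and finite-sample analyses of SID \cite{bauer,tsiamis} and of autoregressive (AR) predictors \cite{kozdoba,sattar}. It does not tell the user how to choose $s$, because $\rho$ is unknown and approaches one when slow modes are weakly excited. Classical prediction theory shows that the loss decays like $1/s$ for a fixed scalar rational spectrum with zeros on the unit circle \cite{babayan}, but these asymptotics are not uniform over systems. A uniform window length is known for finite-state hidden Markov models \cite{sharan}. Its proof uses the mutual information between past and future, which is unbounded over linear systems of a given order. Recent context-length bounds for continuous-state systems \cite{short} have constants that depend on the system matrices. We are not aware of an earlier bound on this loss in terms of $n$ and $s$ alone.

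This paper finds the exact worst-case loss. For systems of order $n$ driven by white noise, with nonsingular output-noise covariance, and for $s\geq n$, the worst ratio between the one-step error covariances of the best $s$-delay predictor and of the Kalman filter is
\begin{equation}\label{eqn:kappa}
\kappa_{n,s}:=\binom{s+n}{n}\Big/\binom{s}{n}=\frac{(s+n)!\,(s-n)!}{(s!)^2}=\prod_{j=1}^{n}\frac{s+j}{s+1-j}.
\end{equation}
This bound is met by a predictor of rank at most $n$, for any number of outputs and without any stability assumption. Since $\log\kappa_{n,s}\approx n^2/s$, noise raises the worst-case number of delays from $n$ to about $n^2/\varepsilon$. We also bound multistep errors, and we compare the regression with the nonconvex prediction error problem on arbitrary data.

The proof reduces to an extremal problem for polynomials with prescribed zeros, of a kind that arises in Tur\'an's power sum method. The closest earlier work is that of Hal\'asz \cite{halasz}, whose construction uses one factor for each zero. Combined with our reduction, it gives a loss of $\exp(O(n^2/s))$, and we use it for our two bounds with nonsharp constants. The continuous limit of the problem asks for the best constant in $|\phi(0)|\leq c_n\Vert\phi\Vert_{L^2[0,1]}$ for sums $\phi$ of $n$ nondecaying exponentials. The best values known to us are $c_n=2n$ \cite{kos} and, for real frequencies, $c_n=\pi n/2$ \cite{erdelyi}. We obtain the optimal value $c_n=n$ by a different argument, which averages over all stable AR polynomials.

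The rest of the paper proceeds as follows. Section \ref{sec:main} introduces the models and establishes the delay theorems. Section \ref{sec:poly} proves the polynomial inequalities on which they rely. Section \ref{sec:case} applies the results to the choice of $s$.

\begin{figure}[!htp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Data & Benchmark of order $n$ & Predictor with $s\geq n$ delays and rank $\leq n$\\
\hline
noise-free & exact model & no error \cite{slz}\\
white noise & Kalman filter & factor $\kappa_{n,s}$, sharp (Thms.~\ref{thm:upper} and \ref{thm:lower})\\
arbitrary & any stable observer & factor $16^{n^2/(s+1)}$ on the record (Thm.~\ref{thm:data})\\
\hline
\end{tabular}
\caption{Guarantees for the squared one-step error of a delay model.}\label{fig:summary}
\end{figure}

\section{Main Results}\label{sec:main}

This section compares state-space models with low-rank delay models (see Fig.~\ref{fig:summary}). We first fix some notation. Vertical stacking is written $[\xi_1;\cdots;\xi_n]$. The symbols $(\cdot)^\dag$, $(\cdot)^*$, and $\rho(\cdot)$ denote the pseudoinverse, conjugate transpose, and spectral radius. We use $\Vert\cdot\Vert$ for Euclidean and spectral norms and $\Vert\cdot\Vert_F$ for the Frobenius norm. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Given a delay order $s$ and a prediction horizon $f$, past and future windows of the output $y_k\in\R^m$ are
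\[
\by_k:=[y_k;\cdots;y_{k+s-1}],\qquad \by_k^+:=[y_{k+s};\cdots;y_{k+s+f-1}].
\]
Besides \eqref{eqn:kappa}, with $\kappa_{0,s}=1$, we use the constants
\[
\kappa_{n,s,f}:=\prod_{t=s}^{s+f-1}\kappa_{n,t},\qquad \gamma_{n,s}:=16^{n^2/(s+1)}.
\]
For $x\geq y>0$ we have $2(x-y)/(x+y)\leq\log(x/y)\leq(x-y)/y$. Applying this to each factor in \eqref{eqn:kappa} gives
\begin{equation}\label{eqn:logk}
\frac{n^2}{s+1/2}\leq\log\kappa_{n,s}\leq\frac{n^2}{s-n+1}.
\end{equation}

\subsection{State-Space Model}

We consider the system
\begin{equation}\label{eqn:ss}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\geq0,
\end{equation}
with $x_k\in\R^n$. The vectors $[w_k;v_k]$ have zero mean, are uncorrelated with each other and with $x_0$, and have covariance
\[
\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succeq0,\qquad R\succ0.
\]
We take $(A,C)$ to be observable. This loses no generality, because deleting unobservable states leaves the output unchanged and all our bounds increase with $n$. We write $\Gamma_t:=[C;CA;\cdots;CA^{t-1}]$.

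An observer with gain $K$ predicts the output through
\begin{equation}\label{eqn:obs}
\widehat x_{k+1}=A\widehat x_k+Ke_k,\qquad e_k=y_k-C\widehat x_k .
\end{equation}
Its poles are the eigenvalues of $F:=A-KC$. The steady-state Kalman filter is the observer defined by
\begin{equation}\label{eqn:are}
\Sigma=CPC^\top+R,\qquad K=(APC^\top+S)\Sigma^{-1},\qquad P=APA^\top+Q-K\Sigma K^\top .
\end{equation}
For observable $(A,C)$ and $R\succ0$, these equations have a unique solution $P\succeq0$ with $\rho(F)\leq1$, called the strong solution \cite{desouza}. (The case $S\neq0$ reduces to $S=0$ by replacing $A$ and $Q$ with $A-SR^{-1}C$ and $Q-SR^{-1}S^\top$.)

We use two standard facts \cite{anderson}. First, if $x_0-\widehat x_0$ has zero mean and covariance $P$ and is uncorrelated with the noise, then $e_k$ is white with covariance $\Sigma$. Second, if $\rho(A)<1$ and the system is stationary, then $\Sigma$ is the error covariance of the best linear one-step predictor based on the entire past. The error covariance of the Kalman filter for the next $f$ outputs is
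\[
\Sigma_f:=T(I_f\otimes\Sigma)T^\top,
\]
where $T$ is block lower triangular and Toeplitz, with first block column $[I;CK;CAK;\cdots;CA^{f-2}K]$.

\subsection{Low-Rank Autoregressive Model}

A delay model has the form
\begin{equation}\label{eqn:ar}
\by_k^+=\Theta\by_k+g_k,\qquad \rank(\Theta)\leq n,
\end{equation}
where $g_k$ is the prediction error. With $\bY_p:=[\by_0\;\cdots\;\by_{\ell-1}]$ and $\bY_f:=[\by^+_0\;\cdots\;\by^+_{\ell-1}]$, it is fitted by solving
\begin{equation}\label{eqn:reg}
\min_\Theta\;\Vert\bY_f-\Theta\bY_p\Vert_F^2\quad\text{s.t.}\quad\rank(\Theta)\leq n .
\end{equation}
This problem is solved by SVD \cite[Proposition 1]{slz}. A factorization $\Theta=\Gamma L$ with $L\in\R^{n\times ms}$ gives the SID state sequence $L\bY_p$.

\begin{remark}\label{rem:overlap}
The choice $f=s$ gives conventional SID. The choice $f=1$ gives the last block row of the DMD map $\by_k\mapsto\by_{k+1}$, whose other rows only copy known outputs. In \cite{slz} the rank constraint is imposed on the whole map. When $R\succ0$, exact copying alone requires rank $m(s-1)$, so we impose the constraint only on the rows that predict.
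\end{remark}

\subsection{Delay Theorems}

The first theorem constructs a model \eqref{eqn:ar} from a model \eqref{eqn:ss} with a universal bound on the loss. The second shows that the one-step bound and the determinant bound cannot be improved. The third drops all assumptions on the data. The proofs use Propositions \ref{prop:sharp} and \ref{prop:unif}, which are proved independently in Section \ref{sec:poly}.

\begin{theorem}\label{thm:upper}
Consider a system \eqref{eqn:ss} of order $n$ with $R\succ0$, and let $s\geq n$. There is $L\in\R^{n\times ms}$ with the following property. For every $f\geq1$, the error $g_k$ of \eqref{eqn:ar} with $\Theta=\Gamma_fL$ has zero mean and a covariance $E_f$ that depends on neither $k$ nor $x_0$, and:\\
(a) $E_f\preceq\kappa_{n,s,f}\,\Sigma_f$. In particular, $E_1\preceq\kappa_{n,s}\,\Sigma$.\\
(b) If $m=1$, then $\det E_f\leq\kappa_{n,s,f}\det\Sigma_f$.\\
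(c) For every $m$, $\tr(\Sigma^{-1}E_1-I)\leq\gamma_{n,s}-1$.
\end{theorem}

\begin{proof}[Proof of (a)]
Replacing $y_k$ by $\Sigma^{-1/2}y_k$, we may assume that $\Sigma=I$. Define
\[
O_t:=[C;CF;\cdots;CF^{t-1}],\qquad G_t:=O_t^\top O_t .
\]
The pair $(F,C)$ is observable, so $G_t\succ0$ for $t\geq n$. Run the Kalman filter \eqref{eqn:obs} from $\widehat x_0=0$, and let $\be:=[e_0;\cdots;e_{s-1}]$ and $\be^+:=[e_s;\cdots;e_{s+f-1}]$. Both $\widehat x_s$ and $\be$ are linear functions of $\by_0$, so we can define $L$ by
\[
L\by_0:=\widehat x_s+F^sO_s^\dag\be .
\]
From \eqref{eqn:obs} we have $\by_0^+=\Gamma_f\widehat x_s+T\be^+$. The identity $A^t=F^t+\sum_{i<t}A^{t-1-i}KCF^i$ gives $\Gamma_f=TO_f$. Hence
\begin{equation}\label{eqn:g}
g_0=T\big(\be^+-O_fF^sO_s^\dag\be\big).
\end{equation}

The state error $\widetilde x_t:=x_t-\widehat x_t$ satisfies $\widetilde x_{t+1}=F\widetilde x_t+w_t-Kv_t$ and $e_t=C\widetilde x_t+v_t$. Thus $x_0$ contributes $O_sx_0$ to $\be$ and $O_fF^sx_0$ to $\be^+$, and these terms cancel in \eqref{eqn:g}. It follows that $g_0$ is a fixed linear function of the noise in the window. By time invariance, $g_k$ is the same function of the shifted noise. This proves the claims on its mean and covariance.

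To compute $E_f$, we may therefore assume that $x_0$ has zero mean and covariance $P$. Then $[\be;\be^+]$ has identity covariance, and
\begin{equation}\label{eqn:E}
T^{-1}E_fT^{-\top}=I+(O_fF^s)G_s^{-1}(O_fF^s)^\top .
\end{equation}
We have $\Sigma_f=TT^\top$ and $G_{s+f}=G_s+(O_fF^s)^\top(O_fF^s)$. Consequently, $\Sigma_f^{-1}E_f$ and $G_s^{-1}G_{s+f}$ have the same eigenvalues other than one, with multiplicities. It now suffices to prove that
\begin{equation}\label{eqn:gram}
G_{t+1}\preceq\kappa_{n,t}\,G_t\qquad(t\geq n).
\end{equation}

Let $b(z):=\det(I-zF)$. Since $\rho(F)\leq1$, Proposition \ref{prop:sharp}(a) provides a polynomial $u$ of degree at most $t-n$ such that the coefficients of $h:=bu$ satisfy $h_0=1$ and $\sum_{i=1}^t|h_i|^2\leq\kappa_{n,t}-1$. The polynomial $z^th(1/z)$ is a multiple of $\det(zI-F)$, so $F^t=-\sum_{i=1}^th_iF^{t-i}$ by the Cayley--Hamilton theorem. For every $x\in\R^n$, the Cauchy--Schwarz inequality yields
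\[
x^\top(G_{t+1}-G_t)x=\Vert CF^tx\Vert^2\leq(\kappa_{n,t}-1)\sum_{i=1}^t\Vert CF^{t-i}x\Vert^2=(\kappa_{n,t}-1)\,x^\top G_tx .
\]
This is \eqref{eqn:gram}.
\end{proof}

\begin{proof}[Proof of (b)]
If $m=1$, then $G_{t+1}-G_t$ has rank at most one. Hence $\det(G_t^{-1}G_{t+1})$ equals the largest eigenvalue of $G_t^{-1}G_{t+1}$, which is at most $\kappa_{n,t}$ by \eqref{eqn:gram}. Multiplying over $t=s,\ldots,s+f-1$ bounds $\det(G_s^{-1}G_{s+f})=\det(\Sigma_f^{-1}E_f)$.
\end{proof}

\begin{proof}[Proof of (c)]
Again let $\Sigma=I$. Take $H(z)=\sum_{t=0}^sH_tz^t$ from Proposition \ref{prop:unif} and set $W:=[H_0\;\cdots\;H_{s-1}]$. Then $CF^s=-WO_s$. Since $O_sG_s^{-1}O_s^\top$ is an orthogonal projector, \eqref{eqn:E} gives $E_1-I\preceq WW^\top$. By Parseval's identity, $m+\Vert W\Vert_F^2$ is the mean of $\Vert H(z)\Vert_F^2$ over the unit circle, and this mean is at most $m+\gamma_{n,s}-1$.
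\end{proof}

Part (c) is relevant to high-dimensional data such as video. When $s\geq n^2$, it shows that the relative excess error summed over all $m$ output directions is still $O(n^2/s)$.

\begin{remark}
Theorem \ref{thm:upper} applies to the model that the regression seeks. In the stationary case, the best linear predictor of $\by_k^+$ from $\by_k$ is $\Gamma_f$ times the best linear estimate of $x_{k+s}$. It thus has rank at most $n$, solves the population version of \eqref{eqn:reg}, and has error covariance at most $E_f$. For a single finite record, stationary or not, the expected optimal value of \eqref{eqn:reg} is at most $\ell\,\kappa_{n,s,f}\tr\Sigma_f$, because $\Gamma_fL$ is feasible.
\end{remark}

\begin{corollary}\label{cor:ric}
Let $(A,C)$ be observable and $R\succ0$. Starting from any $P_0\succeq0$, define
\[
P_{k+1}=AP_kA^\top+Q-(AP_kC^\top+S)(CP_kC^\top+R)^{-1}(AP_kC^\top+S)^\top .
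\]
Then $CP_sC^\top+R\preceq\kappa_{n,s}\,(CPC^\top+R)$ for all $s\geq n$, where $P$ is the strong solution of \eqref{eqn:are}.
\end{corollary}

\begin{proof}
The left side is the least error covariance of a linear predictor of $y_s$ from $\by_0$ when $x_0$ has zero mean and covariance $P_0$. It is therefore at most $E_1$.
\end{proof}

By transposition, the same bound holds in finite-horizon linear-quadratic control. If $(A,B)$ is controllable and the stage weights are $Q\succeq0$ and $R\succ0$, then $R+B^\top P_sB\preceq\kappa_{n,s}(R+B^\top PB)$ for every horizon $s\geq n$ and every terminal weight $P_0\succeq0$.

\begin{theorem}\label{thm:lower}
Consider the stationary Gaussian systems \eqref{eqn:ss} of order $n$ with $m=1$, $\rho(A)<1$, $Q\succ0$, $S=0$, and $R=1$. Let $E^\circ_f$ be the conditional covariance of $\by_k^+$ given $\by_k$.\\
(a) If $s\geq n$ and $f\geq1$, the supremum of $\det E_f^\circ/\det\Sigma_f$ over these systems is $\kappa_{n,s,f}$. In particular, the supremum of $E_1^\circ/\Sigma$ is $\kappa_{n,s}$.\\
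(b) If $s<n$, the supremum of $E_1^\circ/\Sigma$ is infinite.
\end{theorem}

\begin{proof}[Proof of (a)]
The upper bound is Theorem \ref{thm:upper}(b). For the lower bound, let $J$ be the upper triangular $n\times n$ Jordan block with eigenvalue one, and take
\[
A=\theta J,\qquad C=[1\;0\;\cdots\;0],\qquad Q=qI,\qquad 0<\theta<1,\quad q>0 .
\]
The sequences $t\mapsto CJ^tx$ are exactly the polynomials of degree less than $n$. Hence, for a polynomial $h$ of degree at most $t$,
\begin{equation}\label{eqn:ann}
\sum_{i=0}^th_iCJ^{t-i}=0\quad\Longleftrightarrow\quad(1-z)^n\text{ divides }h .
\end{equation}

We first make $\Sigma$ close to one. Fix $\delta>0$ and choose $t\geq n$ with $\kappa_{n,t}\leq1+\delta$. Proposition \ref{prop:sharp} gives $h$ satisfying \eqref{eqn:ann} with $h_0=1$ and $\sum_i|h_i|^2\leq1+\delta$. Taking real parts, we may assume that $h$ is real. The variable $\sum_ih_i\theta^iy_{t-i}$ is the error of a linear predictor of $y_t$, and by \eqref{eqn:ann} it does not involve $x_0$. Its variance is at most $1+\delta+cq$, where $c$ depends on neither $\theta$ nor $q$. We fix $q$ so small that $\Sigma\leq1+2\delta$ for all $\theta$.

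Next we let $\theta\uparrow1$. The stationary state covariance is $X_\theta=q\sum_{i\geq0}\theta^{2i}J^i(J^i)^\top$. For each unit vector $\xi$, the sequence $(J^i)^\top\xi$ is a nonzero vector polynomial in $i$, so $\xi^\top X_\theta\xi$ increases to infinity. By compactness of the unit sphere, the divergence is uniform. Thus $X_\theta^{-1}\to0$.

Conditioning on $w_0,\ldots,w_{t-1}$ in addition to the outputs can only reduce a Gaussian conditional variance. Therefore, for every $t\geq1$,
\begin{equation}\label{eqn:cond}
\Var(y_t\mid y_0,\ldots,y_{t-1})\geq1+CA^t\big(X_\theta^{-1}+\Gamma_t^\top\Gamma_t\big)^{-1}(CA^t)^\top .
\end{equation}
For $t\geq n$, the right side tends to $1+\Vert CJ^t\Gamma_t^\dag\Vert^2$, with $\Gamma_t$ evaluated at $A=J$. This is the least value of $\sum_i|h_i|^2$ subject to $h_0=1$ and \eqref{eqn:ann}, which is $\kappa_{n,t}$ by Proposition \ref{prop:sharp}(b). Finally, $\det E_f^\circ$ is the product of the left sides of \eqref{eqn:cond} over $t=s,\ldots,s+f-1$, and $\det\Sigma_f=\Sigma^f$. The supremum is thus at least $\kappa_{n,s,f}/(1+2\delta)^f$, and $\delta$ is arbitrary.
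\end{proof}

\begin{proof}[Proof of (b)]
Use the same systems, and let $\xi$ be the $(s+1)$th coordinate vector of $\R^n$. Then $\Gamma_s\xi=0$ and $CA^s\xi=\theta^s$. By the Cauchy--Schwarz inequality, the right side of \eqref{eqn:cond} with $t=s$ is at least $\theta^{2s}/(\xi^\top X_\theta^{-1}\xi)$, which tends to infinity.
\end{proof}

No predictor based on $\by_k$, linear or not, has a smaller mean-square error matrix than $E_f^\circ$. Appending independent white outputs extends the lower bounds to every $m$. Now let $s^\star(n,\varepsilon)$ be the least number of delays with which every system of order $n$ can be predicted one step ahead with error covariance at most $(1+\varepsilon)\Sigma$. Theorems \ref{thm:upper} and \ref{thm:lower} show that $s^\star(n,\varepsilon)=\min\{s\geq n:\kappa_{n,s}\leq1+\varepsilon\}$. By \eqref{eqn:logk},
\begin{equation}\label{eqn:sstar}
\frac{n^2}{\log(1+\varepsilon)}-\frac12\;\leq\;s^\star(n,\varepsilon)\;<\;\frac{n^2}{\log(1+\varepsilon)}+n .
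\end{equation}

\begin{theorem}\label{thm:data}
Let $s\geq n$ and $f=1$, and let $y_0,\ldots,y_{\ell+s-1}\in\R^m$ be arbitrary. Let $e_k$ be the errors of any observer \eqref{eqn:obs} of order $n$ with $\rho(A-KC)\leq1$ and any $\widehat x_0$.\\
(a) The optimal value of \eqref{eqn:reg} is at most $\gamma_{n,s}\sum_{k=0}^{\ell+s-1}\Vert e_k\Vert^2$.\\
(b) Statement (a) fails for some data if $\gamma_{n,s}$ is replaced by a number smaller than $\kappa_{n,s}$.
\end{theorem}

\begin{proof}[Proof of (a)]
Take $H$ from Proposition \ref{prop:unif}. We have $\widehat x_{k+t}=F^t\widehat x_k+\sum_{i<t}F^{t-1-i}Ky_{k+i}$ and $\sum_tH_tCF^t=0$. Thus
\[
\sum_{t=0}^sH_te_{k+t}=y_{k+s}+\sum_{t=0}^{s-1}H_ty_{k+t}-\sum_{t=1}^sH_tC\sum_{i<t}F^{t-1-i}Ky_{k+i}=y_{k+s}-\Theta\by_k
\]
for a matrix $\Theta$ that does not depend on $k$. Its range lies in $\range(C)$, so $\rank(\Theta)\leq n$. Extend $e_k$ by zero outside the record. Since $\Vert H(z)\Vert^2\leq\gamma_{n,s}$ on the unit circle, Parseval's identity gives $\Vert\bY_f-\Theta\bY_p\Vert_F^2\leq\gamma_{n,s}\sum_k\Vert e_k\Vert^2$.
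\end{proof}

\begin{proof}[Proof of (b)]
Take a trajectory of a system from Theorem \ref{thm:lower} together with its Kalman filter, which has $\rho(F)<1$ because $Q\succ0$ and $S=0$. The rank constraint is void for $m=1$. By the ergodic theorem, the ratio of the optimal value of \eqref{eqn:reg} to $\sum_ke_k^2$ tends almost surely to $E_1^\circ/\Sigma$ as $\ell\to\infty$. This limit can be arbitrarily close to $\kappa_{n,s}$.
\end{proof}

Minimizing $\sum_k\Vert e_k\Vert^2$ over stable observers is the nonconvex prediction error problem. By Theorem \ref{thm:data}, the SVD solution of \eqref{eqn:reg} fits any record to within a factor $\gamma_{n,s}$ of the global optimum of that problem. Equivalently, it supplies a computable lower bound on that optimum. The fitted model is a delay model of rank at most $n$; it need not be an observer of order $n$.

\section{Extremal Polynomials}\label{sec:poly}

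Let $\cP_r$ be the space of complex polynomials of degree at most $r$, and let $p_t$ be the coefficient of $z^t$ in $p$. Let $\D$ be the open unit disc. In each complex variable, Lebesgue measure is normalized so that $\D$ has measure one. We use the norms
\[
\Vert p\Vert^2:=\sum_t|p_t|^2,\qquad \Vert p\Vert_\D^2:=\int_\D|p|^2=\sum_t\frac{|p_t|^2}{t+1}.
\]
The reversal of $p\in\cP_r$ is $p^\#(z):=z^r\overline{p(1/\bar z)}$. It is always taken with respect to the stated degree bound $r$, and $|p^\#|=|p|$ on the unit circle. Define
\[
\cB_n:=\Big\{\prod_{j=1}^n(1-z_jz)\;:\;|z_1|,\ldots,|z_n|\leq1\Big\}\subset\cP_n .
\]
Since $|1-z_jz|^2-|z-\bar z_j|^2=(1-|z|^2)(1-|z_j|^2)$, we have
\begin{equation}\label{eqn:refl}
|b^\#(z)|\leq|b(z)|\qquad(b\in\cB_n,\ |z|\leq1).
\end{equation}

Our goal is to find a multiple of $b\in\cB_n$ with constant term one and small norm. We proceed in three steps: (i) we solve an analogous problem for $\Vert\cdot\Vert_\D$; (ii) we combine that solution with its reversal to control both end coefficients in $\Vert\cdot\Vert$; (iii) we apply step (ii) with $n$ and with $n-1$ factors to bound the two eigenvalues of a $2\times2$ matrix.

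\subsection{Averaging over Stable Polynomials}

The first step computes one integral over the set of stable polynomials in two coordinate systems, namely roots and reflection coefficients. Both descriptions of Lebesgue measure on this set are known; see \cite{fam} and, in the language of truncated random unitary matrices, \cite{zs,kk}. We include the derivation.

\begin{proposition}\label{prop:area}
Let $n,r\geq0$ and $b\in\cB_n$. There is a monic polynomial $p$ of degree $r$ with
\[
\Vert bp\Vert_\D^2\leq\frac{r!\,(r+2n+1)!}{((r+n+1)!)^2}.
\]
\end{proposition}

\begin{proof}
Write $b(z)=\prod_j(1-z_jz)$. Let $\cA_r\subset\CC^r$ be the set of polynomials $a(z)=1+a_1z+\cdots+a_rz^r$ with no zero in the closed unit disc. The set $\cA_0$ is a single point of measure one. Define
\[
I_r:=\int_{\cA_r}\prod_{j=1}^n|a(z_j)|^2\,da .
\]

We first use roots. The map $\omega\mapsto a(z)=\prod_i(1-\omega_iz)$ takes $\D^r$ onto $\cA_r$. It is $r!$-to-one outside a null set, and its real Jacobian is $\prod_{i<l}|\omega_i-\omega_l|^2$. Moreover, $\prod_ja(z_j)=\prod_ib(\omega_i)$. Writing the Vandermonde product as a determinant gives
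\[
I_r=\frac1{r!}\int_{\D^r}\Big|\det\big[\omega_i^{\,l-1}b(\omega_i)\big]_{i,l=1}^r\Big|^2d\omega .
\]
By Andr\'eief's identity (the integral form of the Cauchy--Binet formula), this is the Gram determinant of $b,zb,\ldots,z^{r-1}b$ for $\Vert\cdot\Vert_\D$. In particular, $I_r>0$. A ratio of consecutive Gram determinants is a squared distance, so
\begin{equation}\label{eqn:ratio}
I_{r+1}/I_r=\min\{\Vert bp\Vert_\D^2:\ p\text{ monic of degree }r\}.
\end{equation}

We next use the Schur--Cohn (Levinson) step $(a,\alpha)\mapsto\widetilde a:=a+\alpha za^\#$. By \eqref{eqn:refl}, it maps $\cA_r\times\D$ into $\cA_{r+1}$. It is a bijection, with inverse $\alpha=\widetilde a_{r+1}$ and $a=(\widetilde a-\alpha\widetilde a^\#)/(1-|\alpha|^2)$. Indeed, $|\widetilde a_{r+1}|<1$ for $\widetilde a\in\cA_{r+1}$, and \eqref{eqn:refl} shows that this $a$ lies in $\cA_r$. In coordinates, the step reads
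\[
\widetilde a_i=a_i+\alpha\bar a_{r+1-i}\quad(1\leq i\leq r),\qquad \widetilde a_{r+1}=\alpha .
\]
For fixed $\alpha\neq0$, the real-linear map $(a_i)\mapsto(\alpha\bar a_{r+1-i})$ has square $|\alpha|^2I$, and multiplication by $\sqrt{-1}$ exchanges its eigenspaces for $\pm|\alpha|$. Each eigenspace therefore has real dimension $r$, and the real Jacobian of the step is $(1-|\alpha|^2)^r$.

Set $\beta_j:=z_ja^\#(z_j)/a(z_j)$, so that $|\beta_j|\leq1$ by \eqref{eqn:refl}. The change of variables gives
\[
I_{r+1}=\int_{\cA_r}\prod_{j=1}^n|a(z_j)|^2\left[\int_\D\Big|\prod_{j=1}^n(1+\beta_j\alpha)\Big|^2(1-|\alpha|^2)^r\,d\alpha\right]da .
\]
The coefficient of $\alpha^i$ in $\prod_j(1+\beta_j\alpha)$ has modulus at most $\binom ni$. The monomials $\alpha^i$ are orthogonal for the weight $(1-|\alpha|^2)^r$ and have squared norms $i!\,r!/(i+r+1)!$. Hence the bracket is at most
\[
\sum_{i=0}^n\binom ni^2\frac{i!\,r!}{(i+r+1)!}
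=\frac{n!\,r!}{(r+n+1)!}\sum_{i=0}^n\binom ni\binom{r+n+1}{n-i}
=\frac{r!\,(r+2n+1)!}{((r+n+1)!)^2},
\]
by Vandermonde's identity. This bounds $I_{r+1}/I_r$, and \eqref{eqn:ratio} completes the proof.
\end{proof}

\subsection{The Sharp Inequality}

The norm $\Vert\cdot\Vert_\D$ has weights of the form $1/t$, and reversal turns them into $1/(s-t)$. The reciprocals of these two weights have a constant sum, which lets us return to the unweighted norm.

\begin{proposition}\label{prop:ends}
Let $0\leq n<s$, $r:=s-n$, and $b\in\cB_n$. There is a linear map $(\xi,\eta)\mapsto u$ from $\CC^2$ to $\cP_r$ such that $u_0=\xi$, $u_r=\eta$, and
\[
\Vert bu\Vert^2\leq\frac{s}{s-n}\,\kappa_{n,s}\,\big(|\xi|^2+|\eta|^2\big).
\]
\end{proposition}

\begin{proof}
Proposition \ref{prop:area} gives a monic $p$ of degree $r-1$ with
\[
\Vert bp\Vert_\D^2\leq\frac{(r-1)!\,(s+n)!}{(s!)^2}=\frac{\kappa_{n,s}}{r}.
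\]
Set $u:=\xi p^\#+\eta zp$. Then $u_0=\xi$ and $u_r=\eta$. Write $bu=\xi c+\eta d$ with $c:=bp^\#$ and $d:=zbp$, and note that $c_s=0$ and $d_0=0$. The reversal of $c\in\cP_{s-1}$ is $b^\#p$. Using \eqref{eqn:refl}, we obtain
\[
\sum_{t=0}^{s-1}\frac{|c_t|^2}{s-t}=\Vert b^\#p\Vert_\D^2\leq\Vert bp\Vert_\D^2,\qquad
\sum_{t=1}^{s}\frac{|d_t|^2}{t}=\Vert bp\Vert_\D^2 .
\]
For $0<t<s$, the Cauchy--Schwarz inequality gives
\[
|\xi c_t+\eta d_t|^2\leq\frac{s}{s-t}|\xi c_t|^2+\frac st|\eta d_t|^2 .
\]
For $t=0$ the left side equals the first term, and for $t=s$ it equals the second term. Summing over $t$ yields $\Vert bu\Vert^2\leq s\Vert bp\Vert_\D^2(|\xi|^2+|\eta|^2)$, as required.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $1\leq n\leq s$, and for $b\in\cB_n$ define $\nu(b):=\min\{\Vert bu\Vert^2:u\in\cP_{s-n},\ u_0=1\}$.\\
(a) $\nu(b)\leq\kappa_{n,s}$.\\
(b) Equality holds for $b(z)=(1-z)^n$.
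\end{proposition}

\begin{proof}[Proof of (a)]
If $s=n$, then $\nu(b)=\Vert b\Vert^2\leq\sum_i\binom ni^2=\binom{2n}n=\kappa_{n,n}$. Now let $r:=s-n\geq1$. The function
\[
(\xi,\eta)\mapsto\min\{\Vert bu\Vert^2:u\in\cP_r,\ u_0=\xi,\ u_r=\eta\}
\]
is a positive definite Hermitian form on $\CC^2$. Let $M$ be its matrix, with eigenvalues $\mu_1\geq\mu_2>0$. The minimum of the form subject to $\xi=1$ is $1/(M^{-1})_{11}$, and it equals $\nu(b)$ by definition. The minimum subject to $\eta=1$ is $1/(M^{-1})_{22}$. It also equals $\nu(b)$, because $\Vert bu^\#\Vert=\Vert bu\Vert$. Hence
\begin{equation}\label{eqn:trace}
\frac2{\nu(b)}=\tr M^{-1}=\frac1{\mu_1}+\frac1{\mu_2}.
\end{equation}
Proposition \ref{prop:ends} gives $\mu_1\leq s\kappa_{n,s}/(s-n)$.

To bound $\mu_2$, write $b=(1-z_nz)\widetilde b$ with $\widetilde b\in\cB_{n-1}$. Apply Proposition \ref{prop:ends} to $\widetilde b$, with the same $s$, to get a linear map $(\xi,\eta)\mapsto\widetilde u\in\cP_{r+1}$. The subspace $(1-z_nz)\cP_r$ has codimension one in $\cP_{r+1}$. We can therefore choose $(\xi,\eta)\neq0$ such that $\widetilde u=(1-z_nz)u$ for some $u\in\cP_r$. Then $\xi=u_0$ and $\eta=-z_nu_r$, so $(u_0,u_r)\neq0$. Since $|z_n|\leq1$,
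\[
\Vert bu\Vert^2=\Vert\widetilde b\widetilde u\Vert^2\leq\frac{s\,\kappa_{n-1,s}}{s-n+1}\big(|u_0|^2+|u_r|^2\big)=\frac{s\,\kappa_{n,s}}{s+n}\big(|u_0|^2+|u_r|^2\big).
\]
Thus $\mu_2\leq s\kappa_{n,s}/(s+n)$. Inserting both bounds into \eqref{eqn:trace}, we conclude that
\[
\frac2{\nu(b)}\geq\frac{(s-n)+(s+n)}{s\,\kappa_{n,s}}=\frac2{\kappa_{n,s}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Identify $\cP_s$ with the sequences on $\{0,\ldots,s\}$. The multiples of $(1-z)^n$ form the orthogonal complement $\mathcal U$ of the polynomial sequences of degree less than $n$. The least value of $\Vert h\Vert^2$ over $h\in\mathcal U$ with $h_0=1$ is the reciprocal of the squared norm of the projection of $(1,0,\ldots,0)$ onto $\mathcal U$. Hence $1/\nu(b)=1-\sum_{j<n}\tau_j(0)^2$, where $\tau_j$ are the orthonormal discrete Chebyshev polynomials on $\{0,\ldots,s\}$. Their classical formulas \cite[Section 2.8]{szego} give
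\[
\tau_j(0)^2=\frac{(2j+1)(s!)^2}{(s+j+1)!\,(s-j)!}=\frac1{\kappa_{j,s}}-\frac1{\kappa_{j+1,s}} .
\]
The sum telescopes, and $1/\nu(b)=1/\kappa_{n,s}$.
\end{proof}

Letting $s\to\infty$ solves the continuous problem mentioned in the introduction.

\begin{corollary}
Let $\phi(t)=\sum_{j=1}^nc_je^{\lambda_jt}$ with $c_j,\lambda_j\in\CC$ and $\operatorname{Re}\lambda_j\geq0$. Then $|\phi(0)|\leq n\Vert\phi\Vert_{L^2[0,1]}$. If all $\lambda_j$ are imaginary, then $\max_{[0,1]}|\phi|\leq n\Vert\phi\Vert_{L^2[0,1]}$. The constant $n$ is best possible in both inequalities.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:sharp}(a) with $z_j=e^{-\lambda_j/s}$. The resulting polynomial $h=bu$ vanishes at every $e^{\lambda_j/s}$, so $\sum_ih_i\phi(i/s)=0$. Thus $|\phi(0)|^2\leq(\kappa_{n,s}-1)\sum_{i=1}^s|\phi(i/s)|^2$. By \eqref{eqn:logk}, $s(\kappa_{n,s}-1)\to n^2$, which proves the first inequality.

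For imaginary exponents, translation, scaling, and reflection give $t|\phi(t)|^2\leq n^2\int_0^t|\phi|^2$ and $(1-t)|\phi(t)|^2\leq n^2\int_t^1|\phi|^2$. Their sum is the second inequality.

Every polynomial $p$ of degree less than $n$ is the uniform limit on $[0,1]$ of the admissible sums $p((e^{\mathrm i\delta t}-1)/(\mathrm i\delta))$ as $\delta\to0$. Expansion in Legendre polynomials shows that the largest value of $|p(0)|^2/\int_0^1|p|^2$ is $\sum_{j<n}(2j+1)=n^2$.
\end{proof}

\subsection{Uniform Bounds on the Unit Circle}

Theorems \ref{thm:upper}(c) and \ref{thm:data} use a matrix version of the construction of Hal\'asz \cite{halasz}. We take its scalar factor from Lachance, Saff, and Varga \cite{lsv}: for every $d\geq1$, there is $\chi\in\cP_d$ with
\[
\chi(0)=1,\qquad\chi(1)=0,\qquad\max_{|z|\leq1}|\chi(z)|=\mu:=\Big(\sec\frac{\pi}{2d+2}\Big)^{d+1}.
\]
The function $x^{-2}\log\sec x$ increases on $(0,\pi/4]$, so $\mu\leq4^{1/(d+1)}$.

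\begin{proposition}\label{prop:unif}
Let $F\in\R^{n\times n}$ with $\rho(F)\leq1$, let $C\in\R^{m\times n}$, and let $s\geq n$. There is $H(z)=\sum_{t=0}^sH_tz^t$ with $H_t\in\R^{m\times m}$ and $H_s=I$ such that:\\
(a) $\sum_{t=0}^sH_tCF^t=0$, and $\range(H_t)\subseteq\range(C)$ for $t<s$.\\
(b) $\Vert H(z)\Vert^2\leq\gamma_{n,s}$ and $\Vert H(z)\Vert_F^2\leq m+\gamma_{n,s}-1$ for $|z|=1$.
\end{proposition}

\begin{proof}[Proof of (a)]
It suffices to construct a complex $H$, since replacing $H(z)$ by $(H(z)+\overline{H(\bar z)})/2$ preserves (a) and (b). Let $d:=\lfloor s/n\rfloor$, and let $\sigma$ be the forward shift on sequences indexed by $t\geq0$. The space $\mathcal V_0:=\{(CF^tx)_{t\geq0}:x\in\CC^n\}$ has dimension at most $n$ and has three properties: it is invariant under $\sigma$, the eigenvalues of $\sigma$ on it lie in the closed unit disc, and its sequences take values in the complex range of $C$.

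Suppose that $\mathcal V_{j-1}\neq\{0\}$ has these properties. It contains an eigenvector $(\lambda^tc)_{t\geq0}$ of $\sigma$ with $\Vert c\Vert=1$ and $|\lambda|\leq1$. The polynomial $\psi_j(z):=z^d\chi(\lambda/z)$ is monic of degree $d$, vanishes at $\lambda$, and has modulus at most $\mu$ on the unit circle. Set
\[
\Pi_j:=cc^*,\qquad B_j(z):=z^d(I-\Pi_j)+\psi_j(z)\Pi_j,\qquad\mathcal V_j:=B_j(\sigma)\mathcal V_{j-1}.
\]
The operator $B_j(\sigma)$ commutes with $\sigma$ and annihilates the eigenvector. Hence $\mathcal V_j$ has the three properties and has smaller dimension. After $N\leq n$ steps we reach $\mathcal V_N=\{0\}$, and we define
\[
H(z):=z^{s-Nd}B_N(z)\cdots B_1(z).
\]
Then $H_s=I$ and $H(\sigma)\mathcal V_0=\{0\}$, which gives $\sum_tH_tCF^t=0$. If $\Pi$ is the orthogonal projector onto $\range(C)$, then $(I-\Pi)B_j(z)=z^d(I-\Pi)$ for every $j$. Thus $(I-\Pi)H(z)=z^s(I-\Pi)$, which proves the range condition.
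\end{proof}

\begin{proof}[Proof of (b)]
Fix $|z|=1$, and let $M_0:=I$ and $M_j:=B_j(z)\cdots B_1(z)$. We have $B_j^*B_j=I+(|\psi_j|^2-1)\Pi_j$, so $\Vert M_j\Vert\leq\mu^j$. Because $\Pi_j$ has rank one,
\[
\Vert M_j\Vert_F^2-\Vert M_{j-1}\Vert_F^2=(|\psi_j|^2-1)\Vert\Pi_jM_{j-1}\Vert_F^2\leq(\mu^2-1)\mu^{2j-2}.
\]
Summing over $j$ gives $\Vert H(z)\Vert_F^2\leq m+\mu^{2n}-1$. Finally, $n(d+1)\geq s+1$, so $\mu^{2n}\leq16^{n/(d+1)}\leq\gamma_{n,s}$.
\end{proof}

\section{Case Study}\label{sec:case}

Table \ref{tab:kappa} lists values of \eqref{eqn:kappa}. The liquid-crystal video study in \cite{slz} uses $(n,s)=(3,20)$, for which $\kappa_{3,20}=1771/1140$. With this window, the best one-step predictor of any third-order system \eqref{eqn:ss} has error covariance at most $55.4\%$ above that of the Kalman filter, whatever the number of pixels. Guaranteeing $10\%$ for all such systems takes exactly $94$ delays, and guaranteeing $1\%$ takes $904$. These are worst-case figures, and a particular system may need far fewer delays. The proof of Theorem \ref{thm:lower} shows that the worst case is approached by a slowly drifting polynomial trend observed in white noise.

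\begin{table}[!htp]
\centering
\begin{tabular}{c|cccc}
 & $s=10$ & $s=20$ & $s=50$ & $s=100$\\
\hline
$n=1$ & 1.100 & 1.050 & 1.020 & 1.010\\
$n=2$ & 1.467 & 1.216 & 1.082 & 1.041\\
$n=3$ & 2.383 & 1.554 & 1.195 & 1.094\\
$n=5$ & 11.917 & 3.427 & 1.642 & 1.283
\end{tabular}
\caption{The worst-case ratio $\kappa_{n,s}$.}\label{tab:kappa}
\end{table}

A longer window also means that more coefficients must be estimated. For DMD without rank truncation, fitted to independent Gaussian experiments, the worst case of the combined error can be computed exactly.

\begin{proposition}\label{prop:risk}
Let $s\geq n$, $f=1$, and $\ell>ms+1$. Suppose that $x_0$ and the noise in \eqref{eqn:ss} are jointly Gaussian with zero mean, and that the columns of $[\bY_p;\bY_f]$ are independent copies of $[\by_0;y_s]$. The error covariance of $\widehat\Theta:=\bY_f\bY_p^\dag$ on a further independent copy, averaged over the training data, is at most
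\[
\frac{\ell-1}{\ell-ms-1}\,\kappa_{n,s}\,\Sigma .
\]
No smaller factor is valid for all such systems of order $n$.
\end{proposition}

\begin{proof}
Write $y_s=\Theta^\circ\by_0+g$, where $g$ is independent of $\by_0$ and has covariance $E^\circ$. The covariance $V$ of $\by_0$ is nonsingular because $R\succ0$. Given $\bY_p$ and the new regressor $\by$, the prediction error has zero mean and covariance $(1+\by^\top(\bY_p\bY_p^\top)^{-1}\by)E^\circ$. The inverse Wishart matrix $(\bY_p\bY_p^\top)^{-1}$ has mean $V^{-1}/(\ell-ms-1)$ \cite{muirhead}. The averaged covariance is therefore $(1+ms/(\ell-ms-1))E^\circ$. Theorem \ref{thm:upper} gives $E^\circ\preceq\kappa_{n,s}\Sigma$, and Theorem \ref{thm:lower} shows that this is sharp.
\end{proof}

For fixed $n$ and $m$ and for $\ell\to\infty$, \eqref{eqn:logk} shows that this factor is minimized by $s\sim n\sqrt{\ell/m}$, where it equals $1+(2+o(1))\,n\sqrt{m/\ell}$. This rule for choosing $s$ requires only the model order and the dimensions of the data.

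\section{Conclusions}

We have determined the exact worst-case cost of replacing the Kalman filter of a linear system of order $n$, with white noise and $R\succ0$, by a one-step predictor with $s\geq n$ delays. The cost is the factor $\binom{s+n}{n}/\binom sn$, and restricting the predictor to rank $n$ does not increase it. Three sharpness questions remain open. We do not know whether Theorem \ref{thm:upper}(b) holds for $m>1$, what the best constant is in Theorem \ref{thm:upper}(a) for $f>1$, or what the best constant between $\kappa_{n,s}$ and $\gamma_{n,s}$ is in Theorem \ref{thm:data}. It would also be useful to extend Proposition \ref{prop:risk} to a single trajectory.

\end{document}
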